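# An Approximation Scheme for Interdiction on Multicommodity Flows in Well-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study how accurately the worst-case interdiction of a multicommodity flow can be computed, when links are removed or weakened within a budget and the operator then reroutes optimally. For undirected and full-duplex networks in which the budget can destroy at most a constant multiple of the minimum cut capacity, we give a polynomial-time approximation scheme for the worst-case congestion. With unit capacities, this covers any number of link failures too small to disconnect the network. The algorithm lists polynomially many interdiction plans without looking at the demands, and for every traffic matrix one of them is within a factor $1+\varepsilon$ of the worst. For polynomially bounded data the list has $n^{O(1/\varepsilon)}$ plans, and $n^{\Omega(1/\varepsilon)}$ can be necessary. For undirected unit-capacity, unit-cost networks of arbitrary connectivity, we give a 5-approximation. We also prove three hardness results, all with unit capacities and costs. The undirected problem is APX-hard without a connectivity assumption. The directed problem with $K$ commodities is NP-hard to approximate within $K^{1-\gamma}$, for every fixed $\gamma>0$. The critical budget at which some demand first becomes unsatisfied is NP-hard to approximate within $2^{(\log n)^{1-\gamma}}$, even in well-connected undirected networks.

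**Keywords** Multicommodity flow · Interdiction · Critical budget · Approximation scheme · Tree packing

## 1 Introduction

In network interdiction, an attacker spends a limited budget on damaging a network, and an operator makes the best use of what remains. The model goes back to Wollmer [1] and Wood [2] for a single commodity. It also expresses a basic question of network planning: can the traffic still be carried after any $k$ links fail?

For multicommodity flows, the work on this question has been mainly computational. Lim and Smith [3] developed exact and heuristic methods for binary and continuous interdiction. Zhang and Fan [4] introduced the worst-case unsatisfied demand $F(R)$ under budget $R$, and the critical budget $R_a$ beyond which it is positive. They computed both by mixed integer programming. For interdiction costs equal to capacities, they also proposed a linear programming bound on $R_a$ and showed that it is not exact. Chang et al. [5] bounded the worst-case congestion under link failures by relaxations. Liu et al. [6] observed that few failure scenarios are critical in real topologies, and trained a neural network to predict them.

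Approximation guarantees are known mostly when the damage is witnessed by cuts. For one commodity and general costs, Burch et al. [7] gave a pseudoapproximation, and Chestnut and Zenklusen [8] gave a $2(n-1)$-approximation and a reduction from densest $k$-subgraph. Chuzhoy et al. [9] obtained bicriteria approximations for $k$-route cuts. Zenklusen [10] gave a polynomial-time approximation scheme (PTAS) for interdicting the global minimum cut. Huang et al. [11] improved it to a fully polynomial scheme (FPTAS), which Cong and Tian [12] simplified and generalized.

However, cuts determine multicommodity congestion only up to a logarithmic factor [13]. The true witness is a metric, which may be positive on every link, so enumerating small cuts does not find it. As far as we know, neither a PTAS nor a constant factor was known for the worst-case congestion under $k$ link failures with $k$ part of the input, even in $(k+1)$-edge-connected graphs with unit capacities.

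In this paper, we give such a scheme (Theorem 1). It applies to undirected and full-duplex networks whenever the destroyed capacity is at most a constant times the minimum cut, and under a weaker local form of this condition. It never exceeds the budget. It produces one polynomial list of plans that serves all traffic matrices, which is a multicommodity counterpart of the fact that a graph has few near-minimum cuts. The list also estimates $F(R)$ up to a factor $1+\varepsilon$ in the capacities. Table 1 summarizes the results in the simplest setting.

**Table 1** Results for unit capacities and unit costs, under binary or continuous interdiction. The hardness statements assume P ≠ NP.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Congestion, undirected, budget below the minimum cut | PTAS (Theorem 1) | no FPTAS (Theorem 3) |
| Plans needed to serve all demands, same setting | $n^{O(1/\varepsilon)}$ (Theorem 1) | $n^{\Omega(1/\varepsilon)}$ (Theorem 4) |
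| Congestion, undirected, any budget | factor 5 (Theorem 2) | no PTAS (Theorem 5) |
| Congestion, directed | factor $K$ (elementary) | $K^{1-\gamma}$ (Theorem 6) |
| $R_a$, undirected, connected demand graph | computable with capacity tolerance $1+\varepsilon$ (Corollary 2) | $2^{(\log n)^{1-\gamma}}$ without tolerance (Theorem 3) |

Several tools are borrowed. Searching in the trees of a packing is due to Karger [14], recursive packings to Thorup [15], and edge strengths to Benczúr and Karger [16]. Truncation is used to absorb the attack in [11, 12]. The new step is to approximate an arbitrary metric from boundedly many nodes of one tree. This approximation is too coarse to estimate the congestion, but it suffices to choose the attack, because its additive error is paid only on destroyed capacity. Theorem 2 adapts an uncrossing argument from [17, 18]. Our gadgets use the rigidity of opposite edges in even cycles, as in Avis [19].

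Section 2 presents the models and algorithms. Section 3 treats the unsatisfied demand and the critical budget. Section 4 shows the limits of the scheme, and Section 5 concludes.

## 2 Models and Algorithms for Worst-Case Interdiction

### 2.1 Models of link interdiction

Let $G=(N,A)$ have $n\ge2$ nodes. Its links are either all directed or all undirected, and may be parallel. A directed network is *full-duplex* if the total capacity from $i$ to $j$ always equals that from $j$ to $i$. Unlike [4], we do not capacitate or interdict nodes.

Link $e$ has a positive integer capacity $u_e$ and a positive integer interdiction cost $q_e$. Put $U=\sum_e(u_e+q_e)$. Budgets given as input are nonnegative integers. In continuous interdiction, the set of plans is
$$\mathscr I=\{y\in[0,1]^A:\ q\cdot y\le R\}.$$
In binary interdiction, $\mathscr I$ consists of the 0–1 vectors in this set. Statements apply to both models unless we say otherwise. Plan $y$ leaves the capacities $u^y_e=u_e(1-y_e)$.

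A traffic matrix $d\ge0$ assigns a demand to each pair of nodes. The *congestion* $C(w)$ of a capacity vector $w$ is the least $\alpha$ such that $d$ can be routed fractionally within $\alpha w$, and is infinite if there is none. The worst-case congestion is
$$C^*(R)=\max_{y\in\mathscr I}C(u^y).$$
All demands survive every plan exactly when $C^*(R)\le1$.

A *metric* is a function $\ell:N\times N\to\mathbb R_{\ge0}$ that vanishes on the diagonal and satisfies the triangle inequality. It must be symmetric only when $G$ is undirected. For a link $e$ from $i$ to $j$, write $\ell_e=\ell(i,j)$. The theorem of Iri [20] and Onaga and Kakusho [21] states that
$$d\text{ is routable within }w\iff w\cdot\ell\ge d\cdot\ell\ \text{ for every metric }\ell. \tag{1}$$
Let $Q$ be a nonempty compact convex set of traffic matrices. We say that $w$ *serves* $Q$ if it routes some member of $Q$. The minimax theorem, applied to $Q$ and the metrics bounded by 1, turns (1) into
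$$w\text{ serves }Q\iff w\cdot\ell\ge\min_{d\in Q}d\cdot\ell\ \text{ for every metric }\ell. \tag{2}$$

We measure connectivity in an undirected graph $\bar G$ on $N$. If $G$ is undirected, its capacity $\bar u_{ij}$ is the total capacity between $i$ and $j$. If $G$ is directed, $\bar u_{ij}$ is the smaller of the total capacities in the two directions. The edges of $\bar G$ are the pairs with $\bar u_{ij}>0$, and $\lambda$ denotes its minimum cut value.

The *strength* $\sigma_{ij}$ is the largest minimum cut value of an induced subgraph of $\bar G$ containing $i$ and $j$. A link has the strength of its two ends. If $\bar G$ is connected, then $1\le\lambda\le\sigma_e\le U$, and we define the *relative damage* of a plan by
$$\operatorname{dam}(y)=\sum_{e\in A}\frac{u_ey_e}{\sigma_e}\ \le\ \frac{u\cdot y}{\lambda}. \tag{3}$$

### 2.2 An approximation scheme for binary and continuous interdiction

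**Theorem 1** *Fix rational numbers $\kappa\ge1$ and $0<\varepsilon\le1$. Suppose that $\bar G$ is connected and that $\operatorname{dam}(y)\le\kappa$ for all $y\in\mathscr I$. A deterministic polynomial-time algorithm, which is not given the demands, computes a list $\mathscr Y\subseteq\mathscr I$ of $n^{O(\kappa/\varepsilon)}\operatorname{polylog}U$ plans with the following properties.*

(i) *For every $y\in\mathscr I$ and every metric $\ell$, some $y'\in\mathscr Y$ satisfies $u^{y'}\cdot\ell\le(1+\varepsilon)\,u^y\cdot\ell$.*

(ii) *For every $Q$ as above and every $\alpha\geq0$, if $\alpha u^{y'}$ serves $Q$ for all $y'\in\mathscr Y$, then $(1+\varepsilon)\alpha u^y$ serves $Q$ for all $y\in\mathscr I$.*

(iii) *For every traffic matrix,*
$$\max_{y'\in\mathscr Y}C(u^{y'})\le C^*(R)\le(1+\varepsilon)\max_{y'\in\mathscr Y}C(u^{y'}).$$

The polylogarithmic factor depends on $\kappa$ and $\varepsilon$. By (iii), solving one linear program for each listed plan gives a PTAS. The proof needs two lemmas.

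**Lemma 1** *If $\bar G$ is connected, one can compute in polynomial time a probability distribution on at most $n^2$ spanning trees of $\bar G$ such that:*

(a) *each edge $f$ belongs to the tree with probability at most $2\bar u_f/\sigma_f$;*

(b) *in every tree, all edges on the path between $i$ and $j$ have strength at least $\sigma_{ij}$.*

*Proof.* If two intersecting node sets induce subgraphs with minimum cut at least $s$, so does their union. Hence the maximal such sets, with singletons allowed, partition $N$. The partitions refine as $s$ grows. Their parts form a laminar family, which can be found by repeatedly splitting along minimum cuts.

Let $S$ be a member with at least two nodes, and let $\lambda_S$ be the minimum cut value of $\bar G[S]$. Contract the children of $S$. The resulting quotient has minimum cut at least $\lambda_S$, and two nodes in different children have strength exactly $\lambda_S$. Every edge of $\bar G$ lies in exactly one quotient.

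By the theorem of Nash-Williams [22] and Tutte [23], a graph with minimum cut at least $\lambda_S$ has a fractional packing of spanning trees of value at least $\lambda_S/2$. A maximum packing with no more trees than edges can be computed in polynomial time [24]. Normalizing it gives a distribution on the spanning trees of the quotient that satisfies (a).

Represent each of these distributions by a subdivision of $[0,1]$, and sample all of them with one uniform random number. There are at most $n^2$ outcomes. The union of the sampled trees is a spanning tree whose restriction to each member $S$ is connected. The path between $i$ and $j$ thus stays in the smallest member containing both, which proves (b). □

**Lemma 2** *In a tree with edge weights $\omega_f\ge0$, one can mark at most $2\sum_f\min\{\omega_f,1\}$ nodes so that every path with no marked node, except possibly its last, has weight less than 2.*

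*Proof.* Call an edge heavy if $\omega_f\ge1$, and light otherwise. Mark both ends of every heavy edge. Then root the tree and process it from the leaves upward. Mark a node $v$ if it starts a downward path of light edges that has weight at least 1 and no marked interior node.

Choose one such path for each $v$. These paths are edge-disjoint, because $v$ is the nearest marked node above each edge of its path. This gives the bound on the number of marks.

A path as in the statement has only light edges. If its highest node is unmarked, it consists of at most two downward paths, each of weight less than 1. Otherwise it is a single node, or consists of one light edge and a downward path from an unmarked node. In all cases its weight is less than 2. □

*Proof of Theorem 1.* If the budget can remove all links, list that plan alone. Otherwise put
$$\delta=\varepsilon/12,\qquad W=\kappa/\delta,\qquad p=\lfloor4(W+\kappa)\rfloor\le52\kappa/\varepsilon.$$
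Let $\Gamma$ consist of 0 and the numbers $(1+\delta)^h/U$ for $h=0,1,\dots$, up to the first one that is at least $3UW+4$. Give undirected links an arbitrary reference direction.

*The algorithm.* Enumerate every tree $T$ from Lemma 1, every set $Z$ of at most $p$ nodes, and every function $g:Z\times Z\to\Gamma$. For each choice, define weights $\tilde\ell_e$ as follows. Let $e$ lead from $i$ to $j$. If the path of $T$ from $i$ to $j$ avoids $Z$, put $\tilde\ell_e=0$. Otherwise let $a$ and $b$ be its first and last nodes in $Z$, and put
$$\tilde\ell_e=\max\{0,\ g(a,b)-4/\sigma_e\}. \tag{4}$$
Add to $\mathscr Y$ a plan that minimizes $u^y\cdot\tilde\ell$ over $\mathscr I$ within a factor $1+\delta$.

In the binary model this is a minimum knapsack problem, which has an FPTAS [25]. In the continuous model the greedy rule solves it exactly, with each $y_e$ a multiple of $1/q_e$. In both models, every capacity left by a listed plan is either zero or at least $1/U$.

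There are at most $n^2(n+1)^p|\Gamma|^{p^2}$ choices, and $|\Gamma|=O(\varepsilon^{-1}\log(U\kappa/\varepsilon))$. This gives the size and the running time.

*A good choice.* To prove (i), fix $y$ and $\ell$, and let $w=u^y$, which is nonzero. We may assume that $\ell$ is positive off the diagonal. Indeed, we can add a small constant to those entries and let it tend to zero, since $\mathscr Y$ is finite. Scale $\ell$ so that $w\cdot\ell=W$.

For an edge $f=\{i,j\}$ of $\bar G$, put $\bar\ell_f=\max\{\ell(i,j),\ell(j,i)\}$ and $\omega_f=\sigma_f\bar\ell_f$. By Lemma 1(a),
$$\mathbb E\sum_{f\in T}\min\{\omega_f,1\}\le2\sum_f\bar u_f\min\Big\{\bar\ell_f,\frac1{\sigma_f}\Big\}\le2\sum_{e\in A}u_e\min\Big\{\ell_e,\frac1{\sigma_e}\Big\}\le2(W+\kappa).$$
The second inequality holds because the longer direction of $f$ has capacity at least $\bar u_f$. The third follows from $u_e=w_e+u_ey_e$ and $\operatorname{dam}(y)\le\kappa$. So for some tree $T$, Lemma 2 marks a set $Z$ of at most $p$ nodes.

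Consider a link $e$ from $i$ to $j$. Every edge on its tree path has strength at least $\sigma_e$. If the path avoids $Z$, Lemma 2 therefore gives $\ell_e\le2/\sigma_e$. Otherwise it bounds the distances between $i$ and $a$, and between $j$ and $b$, by $2/\sigma_e$ in both directions. Hence
$$|\ell_e-\ell(a,b)|\le4/\sigma_e. \tag{5}$$

Let $g(a,b)$ be the largest element of $\Gamma$ not exceeding $\ell(a,b)$. By (4) and (5), the error $r_e=\ell_e-\tilde\ell_e$ is nonnegative on every link. Let $y'$ be the plan listed for $(T,Z,g)$, and let $w'=u^{y'}$. Then
$$w'\cdot\tilde\ell\le(1+\delta)\,w\cdot\tilde\ell\le2W. \tag{6}$$

*The error on one link.* We claim that
$$r_e\le\delta\tilde\ell_e+9/\sigma_e\qquad\text{whenever }w'_e>0. \tag{7}$$
This is clear if the tree path avoids $Z$. Otherwise, $w'_e\ge1/U$ and (6) give $g(a,b)\le2UW+4$, so $g(a,b)$ is not the largest element of $\Gamma$. If $g(a,b)=0$, then $\ell(a,b)<1/U\le1/\sigma_e$, and $\ell_e\le5/\sigma_e$. If $g(a,b)>0$, then
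$$\ell_e\le(1+\delta)g(a,b)+4/\sigma_e\le(1+\delta)\tilde\ell_e+(8+4\delta)/\sigma_e.$$
This proves (7).

*The total error.* The positive part $(w'_e-w_e)^+$ is at most $w'_e$, and also at most $u_ey_e$. Thus (7) gives
$$w'\cdot r\le w\cdot r+\sum_e(w'_e-w_e)^+r_e\le w\cdot r+\delta\,w'\cdot\tilde\ell+9\kappa.$$
Adding $w'\cdot\tilde\ell$ and using (6), $r\ge0$ and $\kappa=\delta W$, we obtain
$$w'\cdot\ell\le(1+\delta)^2\,w\cdot\tilde\ell+w\cdot r+9\delta W\le\big((1+\delta)^2+9\delta\big)W\le(1+\varepsilon)W.$$
This proves (i). Statement (ii) follows from (i) and (2), and (iii) is the case $Q=\{d\}$. □

**Corollary 1** *Fix $\rho\ge1$. In connected undirected or full-duplex networks, $C^*(R)$ has a PTAS in each of the following cases.*

(a) *No plan destroys more than $\rho\lambda$ units of capacity.*

(b) *The ratios $u_e/q_e$ are within a factor $\rho$ of each other, and $R$ is less than the cost of every cut.*

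(c) *The ratios are as in (b), $R$ is arbitrary, and the pairs with positive demand form a connected graph on $N$ (strongly connected, if $G$ is directed).*

(d) *Any $k$ links may fail, and $u_e\le\rho\sigma_e/k$ for every link.*

*Proof.* In (a) and (d), the relative damage is at most $\rho$ by (3). In (b), let $\beta=\min_eu_e/q_e$. A cut of capacity $\lambda$ costs at most $\lambda/\beta$. Every plan therefore destroys at most $\rho\beta R<\rho\lambda$, and (a) applies. In (c), compute a cheapest cut. If it is affordable, its removal makes the congestion infinite. Otherwise (b) applies. □

Case (d) allows capacities of very different sizes, as in a network with a large core and a small periphery.

Theorem 1 also approximates the set $\mathscr D$ of all traffic matrices that survive every plan. The matrices that survive the listed plans form a set $\mathscr D'$ described by a linear program of polynomial size, with one flow for each plan. It satisfies $\mathscr D\subseteq\mathscr D'\subseteq(1+\varepsilon)\mathscr D$.

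### 2.3 Undirected networks of arbitrary connectivity

If the demand graph is not connected, the budget may exceed the minimum cut by any factor and still separate no commodity. A constant factor remains possible when costs equal capacities. The proof is in Appendix A.

**Theorem 2** *Let $G$ be undirected with $q=u$. Suppose that interdiction is continuous, or that it is binary and all capacities are 1. For every traffic matrix and every budget, a plan with congestion at least $C^*(R)/5$ can be found in polynomial time.*

## 3 Analysis of the Interdiction Budget

### 3.1 Unsatisfied demands with a capacity tolerance

As in [4], a commodity in this subsection may have several sources and destinations, with given supplies and demands. Let $F(R)$ be the maximum, over all plans, of the least possible unsatisfied demand. Let $R_a=\inf\{R\ge0:F(R)>0\}$, where $R$ ranges over the reals. Write $F^+$ and $R_a^+$ for the same quantities when all capacities are multiplied by $1+\varepsilon$ and the costs are unchanged.

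**Corollary 2** (i) *Under the assumptions of Theorem 1, one can find in polynomial time a plan in $\mathscr I$ whose unsatisfied demand $\hat F$ obeys $F^+(R)\le\hat F\le F(R)$.*

(ii) *Let $G$ be connected, and undirected or full-duplex, with ratios $u_e/q_e$ within a fixed factor of each other. Suppose that removing any cut leaves some demand unsatisfied. For fixed $\varepsilon$, one can find in polynomial time a plan that leaves some demand unsatisfied and costs at most $R_a^+$ in the binary model, or $R_a^++1$ in the continuous model.*

*Proof.* (i) Evaluate each listed plan by linear programming, and let $\hat F$ be the largest value. Consider all assignments of supplies to destinations that leave at most $\hat F$ unsatisfied. Their traffic matrices form a polytope $Q$. The capacities left by every listed plan serve $Q$, so Theorem 1(ii) gives $F^+(R)\le\hat F$.

(ii) Let $R_0$ be the cost of a cheapest cut. Removing that cut is a successful plan. For every integer $R<R_0$, part (i) applies as in Corollary 1(b). It either returns a successful plan or proves that $F^+(R)=0$. Bisection finds an integer $\hat R$ with a successful plan such that $\hat R=0$ or $F^+(\hat R-1)=0$. Hence $\hat R\le R_a^++1$. In the binary model all plan costs are integers, so $\hat R\le R_a^+$. □

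The additive 1 can be made negligible by scaling the costs. We show next that the capacity tolerance cannot be removed.

### 3.2 Squares and rods

The gadgets below are undirected and consist of links with unit capacity and unit cost. The *slack* of a collection of links and demands at a metric $\ell$ is $w\cdot\ell-d\cdot\ell$, where $w$ is the remaining capacity. Slack is additive.

By (1), all demands can be routed if the total slack is nonnegative at every metric. Conversely, a metric with total slack $-\theta<0$ shows that the congestion is at least $1+\theta/(w\cdot\ell)$. We specify such a metric by lengths on the remaining links and take shortest paths, capping infinite distances at a large constant.

A *square* $(v_1,v_2,v_3,v_4)$ has one link on each side of this 4-cycle and one unit of demand on each diagonal. Its slack is at least
$$\ell(v_3,v_4)-\ell(v_1,v_2),\qquad\text{and at least}\qquad\ell(v_1,v_3)-\ell(v_2,v_4). \tag{8}$$
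For the first bound, estimate both diagonals by paths through the side $v_1v_2$. For the second, the perimeter is at least $2\ell(v_1,v_3)$. By symmetry, the slack is at least the absolute difference of any two opposite sides, and of the two diagonals. In particular it is nonnegative.

A *rod* has integer parameters $M\ge1$, $L\ge2$ and $c\ge0$. Its nodes form layers $V_0,\dots,V_L$ of two nodes each. It is attached to the rest of the network only at its ends $a\in V_0$ and $b\in V_L$. A *step* is a pair of nodes in consecutive layers. The rod consists of:

- $2M$ copies of the square $(x,v,x',v')$, for each interior layer $V_i=\{x,x'\}$ and each of the six pairs $\{v,v'\}\subseteq V_{i-1}\cup V_{i+1}$;
- $M$ further links on one step;
- $c$ further links on each step of a fixed $a$–$b$ path with $L$ steps;
- one further link and one unit of demand on every step.

Every step has capacity at least $6M$. The last item only serves to connect the demand graph. The next lemma says that a long rod behaves like a link of capacity $c$ that cannot be interdicted.

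**Lemma 3** (a) *After capacity $z\le M$ is removed from a rod, its slack at every metric is at least $\big(c+(M-z)/L\big)\ell(a,b)$.*

(b) *Suppose that every link of an intact rod has length $h/L$, and that $a$ and $b$ are at distance $h$ in the whole network. Then the rod has slack $(c+M/L)h$, and its links have total length at most $(52M+c)h$.*

*Proof.* (a) Let $h^+$ and $h^-$ be the largest and smallest lengths of a step. At an interior layer $\{x,x'\}$, the steps $xv$ and $x'v'$ are opposite in a square whenever $v\ne v'$. This relation connects the eight steps at that layer. Adjacent layers share steps, so it connects all steps of the rod.

A simple chain of opposite steps from a longest step to a shortest one uses each square at most twice. By (8), the squares have total slack at least $M(h^+-h^-)$. The other three items contribute at least $Mh^-$, $c\,\ell(a,b)$ and 0. The attack subtracts at most $zh^+$. The claim follows because $h^+\ge\ell(a,b)/L$.

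(b) A simple path that leaves the rod and returns contains an $a$–$b$ path, so its length is at least $h\ge2h/L$. The rod is bipartite. Hence every step has distance $h/L$ and every diagonal has distance $2h/L$. Only the second and third items have nonzero slack, and they contribute $(M/L+c)h$. The number of links is $48M(L-1)+M+cL+4L\le(52M+c)L$. □

### 3.3 Hardness of the critical budget $R_a$

**Theorem 3** *For every fixed $\gamma>0$, it is NP-hard to approximate $R_a$ within a factor $2^{(\log n)^{1-\gamma}}$. This holds for undirected networks with unit capacities and costs, a connected demand graph, and $\lambda>R_a$. On these networks, $C^*(R)$ has no FPTAS for budgets $R<\lambda$, unless P = NP.*

*Proof.* Let $\Phi$ be a monotone Boolean formula in which $\nu$ variables occur. Let opt be the least number of true variables in a satisfying assignment. Dinur and Safra [26] proved that approximating opt within $2^{(\log|\Phi|)^{1-\gamma}}$ is NP-hard for every fixed $\gamma>0$. We construct a network of polynomial size with $\mathrm{opt}/2\le R_a\le\mathrm{opt}$.

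First form an auxiliary series-parallel graph $H$ with terminals $s,t$. An occurrence of a variable is a path of two edges labelled by that variable. A disjunction is a series composition, and a conjunction is a parallel composition. A set $X$ of variables satisfies $\Phi$ exactly when every $s$–$t$ path has a label in $X$. Let $m$ be the number of edges of $H$.

The network contains the nodes of $H$, with demand $1/(2m)$ between $s$ and $t$. For each variable $i$, add two nodes joined by a *variable link* $a_ib_i$. For each edge $o=vv'$ of $H$ with label $i$, add nodes $a_o,b_o$ and the squares
$$(a_i,b_i,b_o,a_o)\qquad\text{and}\qquad(a_o,b_o,v',v).$$
Finally, replace each of the $8m$ links of these squares by a rod with $c=1$, $M=\nu$ and $L=17m^2\nu$. The steps connect all nodes. So the demand graph is connected and $\lambda\ge6\nu>\mathrm{opt}$.

*Lower bound.* Take a plan of cost less than $\mathrm{opt}/2$. Let $X$ be the set of variables whose links lose more than half their capacity. Since $|X|<\mathrm{opt}$, some $s$–$t$ path of $H$ has no label in $X$.

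Fix a metric, and let $\Sigma$ be the total slack of the $2m$ squares before their links were replaced. Applying (8) twice for each edge of that path gives
$$\ell(s,t)\le\Sigma+m\sum_{i\notin X}\ell(a_i,b_i).$$
By Lemma 3(a), the slack of the damaged network is at least
$$\Sigma+\frac12\sum_{i\notin X}\ell(a_i,b_i)-\frac{\ell(s,t)}{2m}\ge0.$$
All demands can be routed, so $R_a\ge\mathrm{opt}/2$.

*Upper bound.* Let $X$ be an optimal satisfying set, and remove its variable links. Put $\xi_i=1$ for $i\in X$ and $\xi_i=0$ otherwise. We first assign lengths in the network without rods. The sides $a_ib_i$, $a_ob_o$ and $vv'$ with label $i$ get length $\xi_i$, and the remaining variable links get length 0. The other sides, called rungs, get length 1.

The nodes lie in three levels: the variable nodes, the nodes $a_o,b_o$, and the nodes of $H$. The rungs are exactly the links between levels. The distances are as follows.

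- The ends of every side are at a distance equal to its length. For a side $vv'$ of length 1, this holds because one end is the midpoint of an occurrence, and all links at that node have length 1. The other cases are immediate.
- Every diagonal has distance $1+\xi_i$. A path between its ends uses an odd number of rungs, and three rungs are too long. With one rung, the path must use a rung of this square and also join the ends of one of its sides of length $\xi_i$.
- The distance between $s$ and $t$ is at least 1, since every path uses a rung or a side with a label in $X$.

Thus all squares have slack zero. Insert the rods, dividing the length of each side equally among $L$ steps. The old distances are unchanged, and Lemma 3(b) bounds the total slack by
$$\frac{8m\nu}{L}-\frac1{2m}=-\frac1{34m}.$$
Hence $R_a\le\mathrm{opt}$.

The total link length is at most $8m(52\nu+1)$, so $C^*(\mathrm{opt})\ge1+\Omega(1/(m^2\nu))$. On the other hand, $C^*(R)\le1$ for $R<\mathrm{opt}/2$. An FPTAS, run for $R=0,\dots,\nu$, would therefore determine opt within a factor 2. □

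The hardness of $R_a$ carries over to the directed model of [4]. Replace each link and each demand by two opposite copies. An undirected plan is reproduced at twice its cost. A directed plan is dominated by the symmetric plan that takes the larger fraction on each pair of arcs, and the corresponding undirected plan costs no more. So $R_a$ changes by a factor of at most 2. Unless P = NP, no polynomial-time computable bound on $R_a$, including the linear program of [4], is always within a constant factor.

## 4 Limits of the Approximation Scheme

### 4.1 Number of interdiction plans

**Theorem 4** *For every fixed $0<\varepsilon<1/104$, there are arbitrarily large undirected networks with unit capacities, unit costs and $R<\lambda$ in which every list $\mathscr Y\subseteq\mathscr I$ satisfying Theorem 1(iii) has $n^{\Omega(1/\varepsilon)}$ plans.*

*Proof.* Let $r\ge1$ be the largest integer less than $1/(104\varepsilon)$. Join $s$ to $t$ by $r$ chains. Each chain consists of $m$ rods in series, with $M=r$, $L=4$ and $c=0$. Join the two ends of every rod by one additional link, its *bypass*. Put $R=r$. Then $n\le10rm$ and $\lambda\ge6r$.

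A *selection* chooses one rod in each chain. Its traffic matrix consists of the demands of the selected rods only, together with demand $r^2/4+r/2$ between $s$ and $t$.

Suppose that all selected bypasses are removed. Give length $1/4$ to the steps of the selected rods and length 0 to all other remaining links. By Lemma 3(b), the total slack is $-r/2$ and the total length is at most $52r^2$. Thus $C^*(R)\ge1+1/(104r)>1+\varepsilon$.

Suppose instead that a plan removes $y_i$ from the selected bypass of chain $i$ and $z_i$ from its selected rod, with $\sum_iy_i\le r/4$. Put $c_i=(r-z_i)/4+1-y_i$. The selected rod and its bypass have slack at least $c_i$ times the distance between their ends. The same holds for the other rods of the chain, which carry no demand and keep capacity at least $5r\ge c_i$ on every step. So chain $i$ has slack at least $c_i\ell(s,t)$. Since $\sum_ic_i\ge r^2/4+r/2$, the congestion is at most 1.

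For each of the $m^r$ selections, the list must therefore contain a plan with $\sum_iy_i>r/4$. In that plan, more than $r/8$ selected bypasses have $y_i\ge1/8$. Any plan has at most $8r$ links with such a value, so it meets this requirement for at most $2^{8r}m^{7r/8}$ selections. The list has at least $2^{-8r}m^{r/8}$ plans, which is $n^{\Omega(1/\varepsilon)}$ for large $m$. □

### 4.2 Undirected networks without a connectivity assumption

**Theorem 5** *There is a constant $\varepsilon_0>0$ such that approximating $C^*(R)$ within $1+\varepsilon_0$ is NP-hard in undirected networks with unit capacities, unit costs and a constant number of demand pairs.*

*Proof.* The three-terminal cut problem asks for the fewest edges of a graph $H$ whose removal separates three terminals $r_1,r_2,r_3$ pairwise. It is MAX SNP-hard [27]. By [28], there is thus a fixed positive integer $b$ for which it is NP-hard to distinguish an optimum of at most $k$ from one of at least $(1+1/b)k$, where the integer $k$ is part of the input.

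Replace each edge of $H$ by $3b$ links, and put $R=3bk$. Add nodes $x,x'$ with demand $k$ between them. For each pair $i<j$, add $k$ copies of the square $(x,r_i,x',r_j)$. Each of the six pairs $xr_i$, $x'r_i$ now carries $2k$ links. Replace these by one rod with $c=2k$, $M=R$ and $L=18b$. There are $O(b)$ demand pairs.

If the optimum is at most $k$, remove an optimal cut. Give length 0 to the rest of $H$ and length $1/L$ to every step. The total slack is $6R/L-2k=-k$, and the total length is at most $6(52R+2k)\le948bk$. So $C^*(R)\ge1+1/(948b)$.

If the optimum is at least $(1+1/b)k$, every three-terminal cut of $H$ keeps capacity at least $3k$ under any plan. The union of three pairwise minimum cuts is such a cut. Hence the damaged $H$ carries a flow of value $k$ between some $r_i$ and $r_j$, and has slack at least $k\,\ell(r_i,r_j)$. By Lemma 3(a) and the second bound in (8), the total slack is at least
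$$k\,\ell(r_i,r_j)+k\big(\ell(x,x')-\ell(r_i,r_j)\big)-k\,\ell(x,x')=0.$$
So $C^*(R)\le1$. □

### 4.3 General directed networks

Suppose that there are $K$ demand pairs, and that pair $k$ has demand $d_k$ and maximum flow $x_k$ in $w$. Routing each demand along a scaled maximum flow shows that
$$\max_k\frac{d_k}{x_k}\le C(w)\le\sum_k\frac{d_k}{x_k}. \tag{9}$$
With unit capacities and costs, attacking a minimum cut of each pair in turn is therefore a $K$-approximation. This is essentially best possible, even when every directed cut is large.

**Theorem 6** *For every fixed $\gamma>0$, approximating $C^*(R)$ within $K^{1-\gamma}$ is NP-hard in directed networks with unit capacities and costs, even if every directed cut has capacity greater than $R/2$.*

*Proof.* The independence number $\alpha(J)$ of a graph $J$ with $K$ vertices is NP-hard to approximate within $K^{1-\gamma}$, for every fixed $\gamma>0$ [29]. Let $J$ have $m\ge1$ edges, and put $M=2K$ and $R=2mM$. Capacities below are realized by parallel unit arcs.

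Each vertex $k$ becomes a pair $(s_k,t_k)$ with unit demand. For each edge $ab$ of $J$, with its ends in a fixed order, create a path $v_0\to v_1\to v_2$ whose arcs have capacity $M$. On this path, the *segment* of $a$ is the first arc, the segment of $b$ is the second arc, and the segment of every other vertex is the whole path. Add arcs from $s_k$ to the start of each segment of $k$, and from its end to $t_k$.

Add a hub arc $z\to z'$ of capacity $mM+1$. Give every other node an arc to $z$ and an arc from $z'$. All arcs with unspecified capacity have capacity $3R$. Because of the hub, every directed cut has capacity greater than $R/2$.

Given an independent set $I$, remove the second arc of the path for $ab$ if $b\in I$, and the first arc otherwise. Spend the rest of the budget reducing the hub to capacity 1. All pairs in $I$ must now use the hub, so $C^*(R)\ge\alpha(J)$.

Conversely, take any plan. The hub and the segments of $k$ offer $2mM+1$ units before the attack, so $x_k\ge1$ after it. For an edge $ab$, consider the hub, the other $m-1$ segments of $a$, and both arcs of the path for $ab$. These routes have disjoint bottleneck arcs, and the arcs of capacity $3R$ never limit them. Hence
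$$x_a+x_b\ge(mM+1)+(m-1)M+2M-R=2K+1.$$
The vertices with $x_k\le K$ thus form an independent set, and (9) gives $C^*(R)\le\alpha(J)+1$. □

## 5 Conclusions

In this paper, we have shown that when the relative damage is bounded, polynomially many interdiction plans represent all others within a factor $1+\varepsilon$, simultaneously for all demands. This gives an approximation scheme for the worst-case congestion, and estimates of the unsatisfied demand up to a small tolerance in the capacities. For undirected and full-duplex networks with connected demands and costs comparable to capacities, the same tolerance makes the critical budget tractable. Without it, that budget is hard to approximate.

The exponent in our running time is large, and we report no numerical experiments. Theorem 4 shows that the exponent must grow with $1/\varepsilon$ for lists that ignore the demands. It remains open whether an algorithm that uses the demands can run in time $f(\kappa,\varepsilon)$ times a fixed polynomial. The best constant in Theorem 2 and the approximability of node interdiction in undirected networks are also left open.

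## References

1. Wollmer, R.: Removing arcs from a network. Oper. Res. 12(6), 934–940 (1964)
2. Wood, R.K.: Deterministic network interdiction. Math. Comput. Model. 17(2), 1–18 (1993)
3. Lim, C., Smith, J.C.: Algorithms for discrete and continuous multicommodity flow network interdiction problems. IIE Trans. 39, 15–26 (2007)
4. Zhang, P., Fan, N.: Analysis of budget for interdiction on multicommodity network flows. J. Global Optim. 67, 495–525 (2017)
5. Chang, Y., Rao, S., Tawarmalani, M.: Robust validation of network designs under uncertain demands and failures. Proc. NSDI (2017)
6. Liu, C., Aggarwal, V., Lan, T., Geng, N., Yang, Y., Xu, M., Li, Q.: FERN: Leveraging graph attention networks for failure evaluation and robust network design. arXiv:2305.19153 (2023)
7. Burch, C., Carr, R., Krumke, S., Marathe, M., Phillips, C., Sundberg, E.: A decomposition-based pseudoapproximation algorithm for network flow inhibition. In: Network Interdiction and Stochastic Integer Programming, 51–68 (2003)
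8. Chestnut, S.R., Zenklusen, R.: Hardness and approximation for network flow interdiction. Networks 69(4), 378–387 (2017)
9. Chuzhoy, J., Makarychev, Y., Vijayaraghavan, A., Zhou, Y.: Approximation algorithms and hardness of the k-route cut problem. ACM Trans. Algorithms 12(1) (2016)
10. Zenklusen, R.: Connectivity interdiction. Oper. Res. Lett. 42, 450–454 (2014)
11. Huang, C.-C., Obscura Acosta, N., Yingchareonthawornchai, S.: An FPTAS for connectivity interdiction. Math. Program. 216, 605–626 (2026)
12. Cong, Y., Tian, K.: A Lagrangian approach to interdiction of linear minimization problems. arXiv:2604.23334 (2026)
13. Leighton, T., Rao, S.: Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM 46(6), 787–832 (1999)
14. Karger, D.R.: Minimum cuts in near-linear time. J. ACM 47(1), 46–76 (2000)
15. Thorup, M.: Minimum k-way cuts via deterministic greedy tree packing. Proc. STOC, 159–166 (2008)
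16. Benczúr, A.A., Karger, D.R.: Randomized approximation schemes for cuts and flows in capacitated graphs. SIAM J. Comput. 44(2), 290–319 (2015)
17. Goemans, M.X., Ramakrishnan, V.S.: Minimizing submodular functions over families of sets. Combinatorica 15, 499–513 (1995)
18. Beideman, C., Chandrasekaran, K., Wang, W.: Approximate minimum cuts and their enumeration. arXiv:2211.16747 (2022)
19. Avis, D.: On the extreme rays of the metric cone. Canad. J. Math. 32(1), 126–144 (1980)
20. Iri, M.: On an extension of the maximum-flow minimum-cut theorem to multicommodity flows. J. Oper. Res. Soc. Japan 13, 129–135 (1971)
21. Onaga, K., Kakusho, O.: On feasibility conditions of multicommodity flows in networks. IEEE Trans. Circuit Theory 18(4), 425–429 (1971)
22. Nash-Williams, C.St.J.A.: Edge-disjoint spanning trees of finite graphs. J. London Math. Soc. 36, 445–450 (1961)
23. Tutte, W.T.: On the problem of decomposing a graph into n connected factors. J. London Math. Soc. 36, 221–230 (1961)
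24. Barahona, F.: Packing spanning trees. Math. Oper. Res. 20(1), 104–115 (1995)
25. Gens, G.V., Levner, E.V.: Computational complexity of approximation algorithms for combinatorial problems. Proc. MFCS, 292–300 (1979)
26. Dinur, I., Safra, S.: On the hardness of approximating label-cover. Inform. Process. Lett. 89(5), 247–254 (2004)
27. Dahlhaus, E., Johnson, D.S., Papadimitriou, C.H., Seymour, P.D., Yannakakis, M.: The complexity of multiterminal cuts. SIAM J. Comput. 23(4), 864–894 (1994)
28. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45(3), 501–555 (1998)
29. Zuckerman, D.: Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory Comput. 3, 103–128 (2007)

## A Proof of Theorem 2

Assume that $d\ne0$. For a node set $Z$, let $u(Z)$ be the capacity of its cut. Call $Z$ *relevant* if it separates some demand pair, and let $\mu$ be the least capacity of a relevant set. If $R\ge\mu$, removing that cut gives infinite congestion, so assume that $R<\mu$. The following lemma adapts the arguments of [17, 18] to demand pairs.

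**Lemma 4** *Let $B$ be relevant with $u(B)<4\mu/3$. There are disjoint nonempty sets $X,Y$ of at most two nodes each such that every minimum $X$–$Y$ cut has capacity at most $u(B)$ and separates all demand pairs that $B$ separates.*

*Proof.* Let $S$ and $T$ be the ends of the separated pairs inside and outside $B$. Let $B^*\supseteq S$ be a minimum $S$–$T$ cut, so that $u(B^*)\le u(B)$. For nonempty $X\subseteq S$, call a set *$X$-optimal* if it minimizes $u(Z)$ subject to $X\subseteq Z\subseteq B^*$. Choose an inclusion-minimal nonempty $X$ such that every $X$-optimal set contains $S$.

Suppose that $X$ has distinct nodes $v_1,v_2,v_3$. For each $i$, some $(X\setminus\{v_i\})$-optimal set $Z_i$ does not contain $S$. It misses $v_i$, since otherwise it would be $X$-optimal. Also $u(Z_i)\le u(B^*)$. Consider the four sets
$$(Z_2\cap Z_3)\setminus Z_1,\quad(Z_1\cap Z_3)\setminus Z_2,\quad(Z_1\cap Z_2)\setminus Z_3,\quad N\setminus(Z_1\cup Z_2\cup Z_3).$$
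Each of the first three contains some $v_i$ and avoids $T$. The last contains $T$ and avoids $v_1$. So all four are relevant.

A link between two of these sets crosses two of the $Z_i$, and any other link leaving one of them crosses at least one. Thus $4\mu\le\sum_iu(Z_i)<4\mu$, a contradiction. Hence $|X|\le2$. Choose $Y\subseteq T$ in the same way for the complement of $B^*$.

Let $Z\supseteq X$ be a minimum $X$–$Y$ cut. Then $u(Z)\le u(B^*)$. Every $X$-optimal set is an $S$–$T$ cut, so its capacity is $u(B^*)$. Hence $u(Z\cap B^*)\ge u(B^*)$, and likewise $u(Z\cup B^*)\ge u(B^*)$. Submodularity forces equality in both. So $Z\cap B^*$ is $X$-optimal and contains $S$. Symmetrically, $Z$ avoids $T$. □

*Proof of Theorem 2.* For all disjoint nonempty sets $X,Y$ of at most two nodes each, compute a minimum $X$–$Y$ cut $Z$. Form a plan that removes $\min\{R,u(Z)\}$ units of capacity from this cut. Add the empty plan, and return the candidate with the largest congestion. Scale the demands so that this congestion is 1. We show that $C(w)\le5$ for $w=u^y$ and every plan $y$.

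The demands can be routed within $u$. Take such a routing and, link by link, discard flow from paths until it fits within $w$. If pair $k$ loses $g_k\le d_k$, then $\sum_kg_k\le R<\mu$. Let $x_k>0$ be the maximum flow of pair $k$ in $w$. Rerouting the losses as in (9) gives
$$C(w)\le1+\sum_kg_k/x_k. \tag{A.1}$$

Let $x=\min_kx_k$. If $x\ge\mu/4$, then (A.1) is at most 5. Otherwise take a relevant set $B$ with $w(B)=x$, and let $K_0$ be the set of pairs that it separates.

Since $u(B)\le x+R<5\mu/4$, Lemma 4 gives a candidate cut $Z$ that separates all pairs in $K_0$ and has $u(Z)\le u(B)$. Its plan leaves capacity at most $x$ on this cut and has congestion at most 1. Therefore
$$g:=\sum_{k\in K_0}g_k\le\sum_{k\in K_0}d_k\le x.$$

Now let $k\notin K_0$, and let $B'$ be a minimum cut for pair $k$ in $w$. The sets $B$ and $B'$ divide $N$ into four parts. The two ends of pair $k$ lie in two different parts on the same side of $B$. A third part, on the other side, contains one end of a pair in $K_0$. These three parts are relevant, so the links between parts have original capacity at least $3\mu/2$. This capacity is also at most $R+x+x_k$. Hence $x_k\ge\mu/2-x>x$.

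Substituting into (A.1), and using that the bound increases with $g\le x$, we obtain
$$C(w)\le1+\frac gx+\frac{\mu-g}{\mu/2-x}\le2+\frac{\mu-x}{\mu/2-x}\le5,$$
where the last step uses $x\le\mu/4$. □
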